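# A Short Proof of the Dominance Relations Among Three Lower Bounds for Scheduling Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the dominance relations of Vredeveld and Hurkens for total weighted completion time on unrelated parallel machines. The linear program indexed by starting times is at least as strong as the one indexed by unit processing intervals, which is at least as strong as Skutella's convex quadratic program. The second relation is the difficult one, and we reduce it to a three-line estimate in which each pair of pieces of work is charged to the later piece. The estimate also applies to a time-window version of the quadratic program for jobs with integral release dates.

(*Production-Scheduling: Multiple Machines; Linear Programming Relaxations; Convex Quadratic Programming; Lower Bounds*)

## 1. Introduction

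In this paper, we give an elementary account of the order among three classical lower bounds for the problem $R\|\sum w_jC_j$. An instance consists of jobs $J_1,\dots,J_n$ and machines $M_1,\dots,M_m$. Job $J_j$ has a weight $w_j\ge 0$ and needs $p_{ij}$ consecutive time units if it runs on $M_i$, where $p_{ij}$ is a positive integer. Processing may begin at time 0, and no two jobs may overlap on a machine. The cost of a schedule is $\sum_j w_jC_j$, where $C_j$ is the time at which $J_j$ finishes. For a fixed assignment of jobs to machines, it is optimal to run the jobs on $M_i$ in non-increasing order of $w_j/p_{ij}$ (Smith 1956).

Two of the bounds come from time-indexed linear programs that go back to Dyer and Wolsey (1990). We call them (LPX) and (LPY); the first is indexed by starting times and the second by unit processing intervals. Schulz and Skutella (2002) rounded (LPY) to obtain a performance guarantee of $3/2+\epsilon$. Skutella (1998, 2001), and independently Sethuraman and Squillante (1999), reached $3/2$ with a convex quadratic program, (CQP). Bansal et al. (2016) passed below $3/2$ with a semidefinite program, and Li (2017) did so with (LPX). Vredeveld and Hurkens (2002) proved that the optimal values satisfy

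$$Z_{LPX}\ \ge\ Z_{LPY^+}\ \ge\ Z_{LPY}\ \ge\ Z_{CQP},$$

where (LPY$^+$) is (LPY) with constraints that limit the simultaneous processing of a job. This chain comprises their Theorems 1–3, and we prove all of it.

Most of the original proof is spent on the last inequality. An exchange argument first identifies the cheapest time-indexed solution with a given fractional assignment. The cost of that solution is then computed by a case analysis of its fractional starting and finishing times. Finally, the resulting error terms are shown to have a non-negative sum. We know of no later proof in print, but a shorter one can be assembled from standard tools. One proves a fractional form of the inequalities of Queyranne (1993), as in the mean busy time relaxation of Goemans (1996) and Goemans et al. (2002). One then applies it to every initial segment of the ratio order and recombines the segments by summation by parts. Von Aspern et al. (2026) give a recent use of this decomposition on identical machines.

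Our proof needs neither a cheapest solution nor a decomposition into segments. It substitutes an arbitrary solution of (LPY) into the quadratic function and bounds the result term by term. Both of its ingredients are known. One is the symmetric form of the quadratic function, which Vredeveld and Hurkens use to compare (LPX) with (CQP). The other is the estimate that at most $t+\frac12$ units of work precede a piece in period $t$ if work in the same period counts for one half. Schulz and Skutella use this estimate to analyze their rounding algorithm. Our contribution is the observation that the two together already prove the dominance relation. For $Z_{LPX}\ge Z_{LPY^+}$ we keep the substitution of Vredeveld and Hurkens.

Section 2 states the relaxations, and Section 3 proves the chain. Section 4 carries the main estimate over to release dates, and Section 5 closes with some remarks.

## 2. The Relaxations

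Let $T$ be an integer such that some schedule finishes by time $T$. Both linear programs use this horizon. *Period* $t$ is the interval $[t,t+1)$, for $t=0,\dots,T-1$. We write $\rho_{ij}=w_j/p_{ij}$.

### 2.1. The Convex Quadratic Program

Let $\prec_i$ order the jobs by non-increasing $\rho_{ij}$, with ties broken arbitrarily. The variable $z_{ij}\ge0$ is the fraction of $J_j$ given to $M_i$. Put

$$L(z)=\sum_{i,j}w_jp_{ij}z_{ij},\qquad Q_i(z)=\sum_j w_jz_{ij}\Big(\tfrac12p_{ij}z_{ij}+\sum_{k\prec_i j}p_{ik}z_{ik}\Big).$$

The program (CQP) minimizes $Z$ subject to

$$\sum_i z_{ij}=1\qquad\forall j,\tag{1}$$

$$Z\ge L(z),\tag{2}$$

$$Z\ge \tfrac12L(z)+\sum_iQ_i(z).\tag{3}$$

If $k\prec_i j$ or $k=j$, then $w_j=p_{ij}\min(\rho_{ij},\rho_{ik})$. Hence

$$Q_i(z)=\tfrac12\sum_{j,k}\min(\rho_{ij},\rho_{ik})\,(p_{ij}z_{ij})(p_{ik}z_{ik}),\tag{4}$$

where the sum runs over all ordered pairs, including those with $j=k$.

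### 2.2. The Linear Program on Processing Intervals

The variable $y_{ijt}\ge0$ is the time that $M_i$ spends on $J_j$ in period $t$. The program (LPY) minimizes $\sum_jw_jC_j$ subject to

$$\sum_{i,t}\frac{y_{ijt}}{p_{ij}}=1\qquad\forall j,\tag{5}$$

$$\sum_jy_{ijt}\le1\qquad\forall i,t,\tag{6}$$

$$C_j\ge\sum_{i,t}\Big(\frac{y_{ijt}}{p_{ij}}\big(t+\tfrac12\big)+\tfrac12y_{ijt}\Big)\qquad\forall j,\tag{7}$$

$$C_j\ge\sum_{i,t}y_{ijt}\qquad\forall j.\tag{8}$$

The program (LPY$^+$) has the additional constraints

$$\sum_iy_{ijt}\le1\qquad\forall j,t.\tag{9}$$

### 2.3. The Linear Program on Starting Times

For $s=0,\dots,T-p_{ij}$, the variable $x_{ijs}\ge0$ is the fraction of $J_j$ that starts on $M_i$ at time $s$. The program (LPX) minimizes $\sum_jw_jC_j$ subject to

$$\sum_{i,s}x_{ijs}=1\qquad\forall j,\tag{10}$$

$$\sum_j\ \sum_{s:\ s\le t<s+p_{ij}}x_{ijs}\le1\qquad\forall i,t,\tag{11}$$

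$$C_j=\sum_{i,s}(s+p_{ij})x_{ijs}\qquad\forall j.\tag{12}$$

Vredeveld and Hurkens also consider a Dantzig-Wolfe reformulation, (LPX′). It writes the variables of each machine as a convex combination of the vertices of the polytope defined by (11) and non-negativity. A polytope is the convex hull of its vertices, so (LPX′) also has optimal value $Z_{LPX}$.

## 3. Dominance Relations

Each of the two theorems below turns a feasible solution of one relaxation into a feasible solution of the next with the same objective value.

**THEOREM 1.** *For every instance of $R\|\sum w_jC_j$, we have $Z_{LPX}\ge Z_{LPY^+}$.*

PROOF. Let $(x,C)$ be feasible for (LPX), and set

$$y_{ijt}=\sum_{s:\ s\le t<s+p_{ij}}x_{ijs}.$$

Then (6) is (11), and (9) follows from (10). The variable $x_{ijs}$ contributes to exactly $p_{ij}$ periods, whose midpoints have average $s+\frac12p_{ij}$. Therefore

$$\sum_t\frac{y_{ijt}}{p_{ij}}=\sum_sx_{ijs},\qquad \sum_t\frac{y_{ijt}}{p_{ij}}\big(t+\tfrac12\big)=\sum_s\big(s+\tfrac12p_{ij}\big)x_{ijs}.$$

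The first identity gives (5). It also gives $\sum_{i,t}y_{ijt}=\sum_{i,s}p_{ij}x_{ijs}\le C_j$, which is (8). The two identities and (12) give (7) with equality. So $(y,C)$ is feasible for (LPY$^+$). $\square$

**THEOREM 2.** *For every instance of $R\|\sum w_jC_j$, we have $Z_{LPY}\ge Z_{CQP}$.*

PROOF. Let $(y,C)$ be feasible for (LPY). Set $z_{ij}=\sum_ty_{ijt}/p_{ij}$ and $Z=\sum_jw_jC_j$. Then (1) is (5), and (2) is the weighted sum of the constraints (8).

To verify (3), fix a machine $M_i$ and write $\mu_{jk}=\min(\rho_{ij},\rho_{ik})$. Substituting $p_{ij}z_{ij}=\sum_ty_{ijt}$ in (4) gives

$$\begin{aligned}
Q_i(z)&=\tfrac12\sum_{j,t}\sum_{k,s}\mu_{jk}\,y_{ijt}\,y_{iks}\\
&=\sum_{j,t}y_{ijt}\Big(\sum_{s<t}\sum_k\mu_{jk}\,y_{iks}+\tfrac12\sum_k\mu_{jk}\,y_{ikt}\Big)\\
&\le\sum_{j,t}\rho_{ij}\,y_{ijt}\big(t+\tfrac12\big).
\end{aligned}\tag{13}$$

The second line holds because the summand is unchanged when $(j,t)$ and $(k,s)$ are interchanged, so the terms with $s>t$ have the same sum as those with $s<t$. The third line uses $\mu_{jk}\le\rho_{ij}$ and applies (6) to each of the periods $0,\dots,t$.

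Summing (13) over the machines and using (7), we obtain

$$\tfrac12L(z)+\sum_iQ_i(z)\le\sum_jw_j\sum_{i,t}\Big(\tfrac12y_{ijt}+\frac{y_{ijt}}{p_{ij}}\big(t+\tfrac12\big)\Big)\le Z.\qquad\square$$

Dropping the constraints (9) cannot raise a minimum, so the whole chain follows.

**COROLLARY 1.** *For every instance of $R\|\sum w_jC_j$, we have $Z_{LPX}\ge Z_{LPY^+}\ge Z_{LPY}\ge Z_{CQP}$.*

In particular, $Z_{LPX}\ge Z_{CQP}$ needs no argument of its own. The original proof of this relation uses the integrality of the vertices in (LPX′) and the convexity of $Q_i$; neither fact is used here.

Vredeveld and Hurkens show with three jobs that the inequalities in both theorems can be strict. Two identical jobs are enough.

**EXAMPLE 1.** Take two jobs of weight 1 and two machines, with $p_{1j}=1$ and $p_{2j}=2$ for both jobs, and let $T\ge2$.

In (LPX), a total fraction of at most 1 can finish at time 1, and the rest finishes at time 2 or later. Putting one job on each machine attains the resulting bound, so $Z_{LPX}=3$.

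In (LPY), constraint (7) charges the fraction $y_{ijt}/p_{ij}$ at the rate $t+\frac12+\frac12p_{ij}$. By (6), a total fraction of at most 1 can have rate 1, and at most $\frac12$ can have rate $\frac32$. All other rates are at least 2, so the cost is at least $1+\frac34+1=\frac{11}4$. For both jobs, take $y_{1j0}=y_{2j0}=\frac12$, $y_{1j1}=\frac14$, all other $y_{ijt}=0$, and $C_j=\frac{11}8$. This solution satisfies (5)–(9), so $Z_{LPY^+}=Z_{LPY}=\frac{11}4$.

In (CQP), put $u=z_{11}+z_{12}$. The right-hand sides of (2) and (3) are $4-u$ and $\frac{21}8+\frac32\big(u-\frac32\big)^2$. Thus $u=\frac32$ is optimal, and $Z_{CQP}=\frac{21}8$.

## 4. Release Dates

Suppose now that $J_j$ cannot start on $M_i$ before an integral time $r_{ij}\ge0$, and that some such schedule finishes by time $T$. Let (LPY$_r$) be (LPY) with $y_{ijt}=0$ for $t<r_{ij}$. As Vredeveld and Hurkens report, Van der Linden (2000) found that with release dates the linear bound exceeded the quadratic bound on all her test instances. We prove dominance over the following quadratic program, which is based on the time slots of Skutella (2001).

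For each machine $M_i$, cut $[0,\infty)$ at the times $r_{i1},\dots,r_{in}$ into half-open *windows*. A window $W$ has left endpoint $a_W$ and length $|W|$, which is infinite for the last window. The variable $z_{ijW}\ge0$ is the fraction of $J_j$ given to window $W$ of $M_i$. Let $Q_{iW}$ be the expression (4) with $z_{ijW}$ in place of $z_{ij}$ for every $j$, and let $L=\sum_{i,j,W}w_jp_{ij}z_{ijW}$. The program (CQP$_r$) minimizes $Z$ subject to

$$\sum_{i,W}z_{ijW}=1\ \ \forall j,\qquad \sum_jp_{ij}z_{ijW}\le|W|\ \ \forall i,W,\qquad z_{ijW}=0\ \text{ if }a_W<r_{ij},\tag{14}$$

$$Z\ge L,\qquad Z\ge\tfrac12L+\sum_{i,W}\Big(Q_{iW}+a_W\sum_jw_jz_{ijW}\Big).\tag{15}$$

**THEOREM 3.** *For every instance with non-negative integral release dates, we have $Z_{LPY_r}\ge Z_{CQP_r}$.*

PROOF. Let $(y,C)$ be feasible for (LPY$_r$). Set $z_{ijW}=\sum_{t\in W}y_{ijt}/p_{ij}$ and $Z=\sum_jw_jC_j$. The first two conditions in (14) follow from (5) and (6). The third holds because a window that begins before $r_{ij}$ ends by $r_{ij}$. As before, (8) gives $Z\ge L$.

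Now carry out (13) with $s$ and $t$ restricted to $W$. Only $t-a_W$ periods of $W$ precede period $t$, so

$$Q_{iW}\le\sum_j\sum_{t\in W}\rho_{ij}\,y_{ijt}\big(t-a_W+\tfrac12\big)=\sum_j\sum_{t\in W}\rho_{ij}\,y_{ijt}\big(t+\tfrac12\big)-a_W\sum_jw_jz_{ijW}.$$

Summing over $i$ and $W$ and applying (7) gives the second inequality in (15). $\square$

## 5. Concluding Remarks

Inequality (13) shows why the linear bound is the stronger one. The quadratic program prices two pieces of work on the same machine at the smaller of their two ratios. The linear program pays at least the ratio of whichever piece comes later. Since the smaller ratio is a lower bound for either order, there is no need to determine the best order.

All our results concern periods of unit length. Like the original theorems, they assert no dominance over (CQP) for the polynomial-size version of (LPY) with geometrically growing intervals. In the experiments of Vredeveld and Hurkens, that version is sometimes stronger than (CQP) and sometimes weaker.
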